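# A Sharp Square-root Law for State-independent Importance Sampling of Sums of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—State-independent importance sampling is known to work for tail probabilities of sums in several special classes of distributions. We determine what it achieves when nothing but independence is assumed. Let $p=\mathbb P\{X_1+\dots+X_n>b\}$. Given the order of magnitude of $p$, we construct a single product measure, a tail-adjusted exponential twist, whose estimator has second moment at most $p^{3/2-o(1)}$ as $p\to0$, uniformly over $n$, $b$ and the increment distributions. The number of samples required is thus essentially at most the square root of the number required by naive simulation. The exponent $3/2$ is optimal among all product measures, even for one fixed zero-mean distribution with a regularly varying right tail and a heavier left tail. We also prove two existence results for arbitrary sequences of such problems with $p\to0$. If any product measure is weakly efficient, then so is a tail-adjusted exponential twist. In all cases, the least second moment over product measures is attained within a factor $p^{-o(1)}$ by a tail-adjusted square root of a mixture of exponential twists.**

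## I. Introduction

We study importance sampling for $p=\mathbb P\{S_n>b\}$, where $S_n=X_1+\dots+X_n$ has independent increments with arbitrary distributions. A sampler is *state-independent* if the increments remain independent under it, that is, if it is a single product measure. Such samples can be produced in parallel or in advance, and the likelihood ratio is a product of one-dimensional factors. See [3] for background.

Murthy and Juneja [1] showed that exponential twisting, long regarded as a method for light tails, gives a state-independent sampler with bounded relative error for regularly varying increments once the twist is capped. They assume identically distributed increments with zero mean, finite variance and a light left tail, and either $b\ge \tilde c n^{1/2+\epsilon}$ or fixed $n$. They also suggest that the method applies much more widely. This raises two questions. How much variance reduction can state-independent sampling guarantee for an arbitrary sum? And can some other product measure succeed where adjusted exponential twisting fails? We answer both on the logarithmic scale.

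1. For every small $z$ there is an explicit tail-adjusted twist whose relative second moment is at most $z^{-1/2-o(1)}$, simultaneously for all thresholds with $p\ge z$ (Theorem 1). The error term depends only on $z$. With $z=p$, the order $1/p$ samples of naive simulation are replaced by $p^{-1/2-o(1)}$.
2. The exponent $1/2$ cannot be lowered by any choice of product measure (Theorem 2). The example is one fixed zero-mean law with right tail asymptotic to $x^{-4}$ and a left tail of infinite variance, along a subsequence of values of $n$.
3. Along any sequence of problems with $p\to0$, a weakly efficient state-independent sampler exists if and only if a weakly efficient tail-adjusted twist exists. Whether or not it does, a sampler built from several twists attains the optimal exponent (Theorem 3). These are existence statements, and we give no formula for their parameters.

A sum may become large because many increments drift a little, because a few jump far, or through a blend of the two. A product measure can provide for a few jumps almost free of cost, but it must commit to one drift. Our sampler hedges by mixing the twisted law, coordinate by coordinate and with equal weights, with a version of the original law whose far tail is made heavier. A short inequality (Lemma 1) bounds the cost of this hedge for all intermediate drifts at once.

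For light-tailed i.i.d. increments and linearly growing thresholds, exponential twisting is weakly efficient [4], and it is the only fixed i.i.d. change of measure with this property [5], [6]. Theorem 3 can be read as a distribution-free counterpart. For heavy tails, product samplers are analysed for fixed $n$ in [7], [8], and state-dependent samplers are developed in [9], [10]. Reference [2] extends [1] to vanishing relative error and to level crossing, by splitting the event and using several measures, still under regular variation. Negative results for state-independent sampling of other events appear in [11], [12]. We are not aware of an earlier variance guarantee for a single product measure that improves polynomially on naive simulation for all sums.

Several ingredients are borrowed. The capped twist is that of [1], and the heavier tail is a version of the delayed hazard rate twisting of [7]. Mixing with the original law is the defensive sampling of [13], applied here to each coordinate. Separating large summands from an exponentially tilted remainder is classical [14], [15]. Our results concern product samplers, not computational complexity: the same probabilities can be approximated in polynomial time by dynamic programming [16].

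Section II collects the preliminaries. Section III gives the algorithm and its analysis, Section IV the lower bound, and Section V the optimality results for individual sequences of problems. Section VI concludes. Four lemmas are proved in the appendix.

## II. Preliminaries

### A. Problem setup

Let $X_1,\dots,X_n$ be independent real random variables with laws $F_1,\dots,F_n$. Put
$$T_i(x)=\mathbb P\{X_i\ge x\},\qquad p=p(b)=\mathbb P\{S_n>b\},\qquad \ell=\log(1/p).$$
Atoms are allowed. In all cases $\mathbb P\{T_i(X_i)\le v\}\le v$ for $v\ge0$.

A *problem* consists of $n$, the laws and a threshold $b$ with $p>0$. All of these may vary along a sequence of problems. Densities with index $i$ are taken with respect to $F_i$, and inside an expectation they are evaluated at $X_i$. The letter $C$ denotes absolute constants whose value may change.

### B. Importance sampling and efficiency

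A *sampler* is a tuple $q=(q_1,\dots,q_n)$ of probability densities. One draws $X_i$ independently from $q_i\,dF_i$ and returns $\mathbb I_{\{S_n>b\}}/\prod_i q_i(X_i)$. Define
$$M(q,b)=\mathbb E\Big[\prod_i q_i^{-1};\,S_n>b\Big]\ \ge p^2. \tag{1}$$
When this is finite, the estimator is unbiased with second moment $M(q,b)$. By Chebyshev's inequality, order $M(q,b)/p^2$ replications give a fixed relative precision. Let $M^*=\inf_q M(q,b)$. Absolute continuity is no restriction, since removing singular parts and renormalizing lowers the second moment.

**Definition 1:** Along a sequence of problems with $p\to0$, samplers $q$ are *weakly efficient* if $M(q,b)=p^{2-o(1)}$.

For coordinatewise mixtures, the AM–GM and Hölder inequalities give
$$M((1-\delta)q+\delta q',b)\le M(q,b)^{1-\delta}M(q',b)^{\delta}. \tag{2}$$

*Remark 1:* Let $\Psi(q)=\mathbb E[g(S_n)\prod_i q_i^{-1}]\in(0,\infty)$, where $g\ge0$ is nondecreasing. As a function of $q_i$ alone, $\Psi=\mathbb E[\phi_i/q_i]$ with $\phi_i$ nondecreasing. By Cauchy–Schwarz, its minimum is $(\mathbb E\sqrt{\phi_i})^2$, attained at $q_i\propto\sqrt{\phi_i}$. Treating the coordinates in turn makes every $q_i$ nondecreasing without increasing $\Psi$. For i.i.d. increments, averaging over cyclic shifts as in (2) also makes them equal.

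### C. Entropy and Hellinger distance

Write $D(\cdot\|\cdot)$ for relative entropy and $H^2(f,g)=\mathbb E(\sqrt f-\sqrt g)^2$. Then $H$ is a metric, $H^2$ is jointly convex, and
$$H^2(f,g)\le-2\log\mathbb E\sqrt{fg}\le D(f\|g). \tag{3}$$
For a probability measure $\nu$ with marginals $\nu_i$ and a product measure $Q$, we use the standard inequalities
$$\sum_i D(\nu_i\|Q_i)\le D(\nu\|Q), \tag{4}$$
$$\mathbb E_\nu g\le D(\nu\|Q)+\log\mathbb E_Q e^{g}. \tag{5}$$
The use of (4) for conditioned measures goes back to [17].

Hölder's inequality gives $p\le(\prod_i\mathbb E\sqrt{q_i})^{2/3}M(q,b)^{1/3}$. Hence, by (3),
$$M(q,b)\le1\quad\Longrightarrow\quad\sum_i H^2(q_i,1)\le3\ell. \tag{6}$$
Finally, a density $g\ge\gamma>0$ satisfies
$$\mathbb E[1/g]-1=\mathbb E\big[(\sqrt g-1)^2(1+g^{-1/2})^2\big]\le\frac4\gamma H^2(g,1). \tag{7}$$

### D. Two existing changes of measure

The *capped twist* of [1], with parameter $\theta\ge0$ and cap $u_i$, is the density
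$$f_i(x)\propto e^{\theta(x\wedge u_i)}. \tag{8}$$
Following [7], the *delayed hazard twist* with parameters $\pi_i\in[0,1]$ and $\eta\in(0,1)$ is
$$h_i(x)=\zeta_i^{-1}\max\{1,\pi_i/T_i(x)\}^{1-\eta}. \tag{9}$$
Since $T_i(X_i)$ is stochastically larger than a uniform variable, the normalizing constant satisfies $1\le\zeta_i\le1+\pi_i/\eta$.

**Definition 2:** A *tail-adjusted twist* is a sampler
$$q_i=(1-\delta)f_i+\delta h_i, \tag{10}$$
with $f_i,h_i$ as in (8), (9), and with $\theta,\eta,\delta$ common to all coordinates.

The mixing in (10) is done independently for each $i$, so this is a single product measure.

## III. Proposed algorithm

The sampler is built from the laws $F_i$ and a design probability $z=e^{-L}$. It does not depend on $b$. Throughout, $L\ge L_0$ for a sufficiently large absolute constant $L_0$. Put $A=L^{1/4}$ and $K=e^A$. For $\theta\ge0$ let
$$r_i(x)=\min\{c_ie^{\theta x},K\},\qquad a_i=\mathbb E\frac{2r_i}{1+r_i},\qquad a(\theta)=\prod_i a_i, \tag{11}$$
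where $c_i$ is determined by $\mathbb Er_i=1$. This expectation is continuous in $(c_i,\theta)$ and strictly increasing in $c_i$ while below $K$. So $c_i$ is unique and continuous in $\theta$. Thus $r_i$ is a capped twist, $a(\cdot)$ is continuous, and $a(0)=1$. Choose $\theta$ so that
$$a(\theta)=\sqrt z. \tag{12}$$

If (12) has no solution, then $a(\theta)>\sqrt z$ for all $\theta$. We call this case *saturated* and take $\theta=\infty$. This means that $r_i$ is the density, unique $F_i$-a.e., that takes values in $[0,K]$, equals $0$ below some point and equals $K$ above it. It samples from the top fraction $1/K$ of $F_i$. It is a pointwise limit of (11) along a sequence $\theta\to\infty$: take a subsequence along which the cap location converges, and so does the value of $r_i$ at the limiting location.

Let $w$ be the probability vector given by formula (20) in the appendix. For i.i.d. increments, $w_i=1/n$. Let $h_i$ be (9) with $\eta=1/L$ and $\pi_i=w_i/L$, so that $\zeta_i\le1+w_i$ and $\prod_i\zeta_i\le e$. The proposed sampler is
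$$q_i=\tfrac12(r_i+h_i). \tag{13}$$

**Algorithm 1:**
Given $z$, $b$ and $F_1,\dots,F_n$, compute $r_i$ and $h_i$ once.

STEP 1: Independently for each $i$, toss a fair coin. Draw $x_i$ from $r_i\,dF_i$ on heads and from $h_i\,dF_i$ on tails.

STEP 2: $R\longleftarrow\prod_i 2/(r_i(x_i)+h_i(x_i))$

STEP 3: RETURN $R\,\mathbf 1_{\{x_1+\dots+x_n>b\}}$

### A. Three lemmas

The first lemma is the source of the square root.

**Lemma 1:** For a bounded positive random variable $r$ and $s\in[0,1]$,
$$\mathbb E\Big[\frac{2r^{2s}}{1+r}\Big]\,\mathbb E\Big[\frac{2r}{1+r}\Big]\le(\mathbb Er^s)^2.$$

*Proof:* Let $m(t)=\mathbb E[2r^t/(1+r)]$. Hölder's inequality gives
$$m(2s)\le m(s)^{1-s}m(s+1)^s,\qquad m(1)\le m(s)^sm(s+1)^{1-s}.$$
Hence $m(2s)m(1)\le m(s)m(s+1)\le\frac14(m(s)+m(s+1))^2=(\mathbb Er^s)^2$. ∎

Suppose now that $0<\theta<\infty$ and $a(\theta)\ge\sqrt z$. Since $\mathbb Er_i=1$,
$$1-a_i=\tfrac12\mathbb E\frac{(1-r_i)^2}{1+r_i},\qquad\frac2{1+K}\le a_i\le1.$$
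Using $1-a_i\le-\log a_i$, we obtain
$$\sum_i\mathbb E\frac{(1-r_i)^2}{1+r_i}\le L. \tag{14}$$
Let $\mathcal J=\{i:r_i(X_i)=K\}$ be the set of *capped* coordinates, and put $\kappa=\lceil6L^{3/4}\rceil$. By (14),
$$\Pi:=\mathbb E|\mathcal J|\le 2L/K\le e^{-A/2},\qquad\mathbb P\{|\mathcal J|\ge j\}\le\Pi^j,\qquad\Pi^\kappa\le z^3. \tag{15}$$

For $B\subseteq\{1,\dots,n\}$ define
$$W_B=\sum_{i\in B}\log r_i(X_i),\qquad a_B=\prod_{i\in B}a_i,$$
$$\psi_B(s)=\log\mathbb Ee^{sW_B},\qquad I_B(s)=s\psi_B'(s)-\psi_B(s),$$
$$P_B(t)=\mathbb P\{W_B>t\},\qquad G_B(t)=\mathbb E\Big[\prod_{i\in B}\frac2{1+r_i};\,W_B>t\Big].$$
The relative entropy $I_B(s)$ is nonnegative, continuous and nondecreasing on $[0,1]$, with $I_B(0)=0$.

The next two lemmas deal with the uncapped and the capped coordinates, respectively. They are proved in the appendix.

**Lemma 2:** Suppose $0<\theta<\infty$ and $a(\theta)\ge\sqrt z$. With $\sigma=CL^{3/4}$ for a suitable $C$, the following hold for all $B$ and $t$.

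(a) If $t<I_B(1)-2\sigma$, then
$$G_B(t)\le3e^{8\sigma}P_B(t)^2/a_B.$$
Moreover, some $s\in(0,1)$ satisfies $s\psi_B'(s)-st=2\sigma$ and $P_B(t)\ge\frac34e^{-I_B(s)-2\sigma}$.

(b) If $t\ge I_B(1)-2\sigma$, then
$$G_B(t)\le3e^{8\sigma}a_BP_B(t)\qquad\text{and}\qquad P_B(t)\le e^{2\sigma}a_B.$$

**Lemma 3:** Put $p_*=\max\{p(b),z\}$. For every $b$, every set $J$ with $|J|\le L$, and all values $x_i$ with $T_i(x_i)>0$,
$$p_J:=\mathbb P\Big\{\sum_{i\notin J}X_i+\sum_{i\in J}x_i>b\Big\}\le p_*\prod_{i\in J}L^6h_i(x_i).$$

### B. The square-root law

**Theorem 1:** There are absolute constants $C$ and $L_0$ with the following property. For all independent real random variables $X_1,\dots,X_n$, all $z=e^{-L}$ with $L\ge L_0$, and all $b$, the sampler (13) satisfies
$$M(q,b)\le e^{CL^{3/4}\log L}\,z^{-1/2}\max\{p(b),z\}^2. \tag{16}$$
In particular, if $z=p^{1+o(1)}$, then $M(q,b)\le p^{3/2-o(1)}$ as $p\to0$. For i.i.d. increments the sampler is i.i.d.

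*Proof:* We use the bounds $q_i\ge h_i/2$ and $q_i\ge(1+r_i)/(2\zeta_i)$. Assume first that (12) holds.

We have $\mathbb E[2/(1+r_i)]=2-a_i\le1/a_i$, and $2/(1+r_i)\le1$ on a capped coordinate. A union bound over sets of $\kappa$ capped coordinates shows that $\{|\mathcal J|>\kappa\}$ contributes at most $e\Pi^\kappa/a(\theta)\le ez^{5/2}$ to (1).

Now fix $J$ with $|J|\le\kappa$, and condition on capped values $X_i=x_i$ for $i\in J$. Put $B=J^c$ and
$$t=\sum_{i\in B}\log c_i+\theta\Big(b-\sum_{i\in J}x_i\Big). \tag{17}$$
On $\{\mathcal J=J\}$, the events $\{S_n>b\}$ and $\{W_B>t\}$ coincide. Also $\log r_i(x)\le\log c_i+\theta x$ everywhere, so $P_B(t)\le p_J$. The conditional contribution of $\{\mathcal J=J\}$ to (1) is at most
$$G_B(t)\prod_{i\in B}\zeta_i\prod_{i\in J}q_i(x_i)^{-1}.$$

In case (a) of Lemma 2, use $a_B\ge\sqrt z$, $q_i\ge h_i/2$ and Lemma 3. The contribution is at most
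$$3e^{8\sigma+1}(2L^6)^\kappa z^{-1/2}p_*\,p_J. \tag{18}$$
In case (b), use $1/q_i(x_i)\le2\zeta_i/(1+K)\le\zeta_ia_i$ for $i\in J$. The contribution is at most $3e^{8\sigma+1}a(\theta)p_J$. This is also bounded by (18), because $a(\theta)=\sqrt z\le z^{-1/2}p_*$.

Integrating $p_J$ over the capped values and summing over $J$ gives, by (15),
$$\sum_{|J|\le\kappa}\mathbb P\{S_n>b,\ J\subseteq\mathcal J\}\le\mathbb E[2^{|\mathcal J|};S_n>b]\le2^\kappa p+\sum_{j>\kappa}(2\Pi)^j\le2^{\kappa+1}p_*.$$
Both $\sigma$ and $\kappa$ are $O(L^{3/4})$, so (16) follows.

In the saturated case, take any finite $\theta>0$, and let $q^\theta$ be the corresponding sampler. Put $\epsilon=(nA+2\sigma)/\theta$. We bound $M(q^\theta,b+\epsilon)$ as above, keeping $t$, $p_J$ and $p_*$ defined in terms of $b$. The factor $G_B(t)$ is replaced by $G_B(t+nA+2\sigma)$. Since $W_B\le nA$, this vanishes unless $t<-2\sigma$. In that event it is at most $G_B(t)$, and case (a) applies. Only case (b) used equality in (12), so $M(q^\theta,b+\epsilon)$ is bounded by the right side of (16). Let $\theta\to\infty$ along the sequence described above and apply Fatou's lemma. ∎

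## IV. A matching lower bound

Let $\nu$ be a probability measure with bounded density that is supported on the rare event. Apply (5) to $-\sum_i\log q_i$, and then to each $\log q_i$ on its own coordinate. For every sampler $q$ we get
$$-\log M(q,b)\le D(\nu\|\mathbb P)+\sum_iD(\nu_i\|\mathbb P_i), \tag{19}$$
where $\mathbb P_i$ is the law of coordinate $i$. The bound remains valid if coordinate $i$ is a random vector that determines $X_i$.

We apply (19) to a sum that can exceed its threshold in two comparably likely ways: all large negative increments are absent, or one large positive increment occurs.

**Theorem 2:** There is a zero-mean distribution with $\mathbb P\{X>x\}\sim x^{-4}$, and there are sequences $n_k\to\infty$ and $b_k\sim2n_k^{3/4}\log n_k$, such that for i.i.d. increments $p=\mathbb P\{S_{n_k}>b_k\}\to0$ and
$$M^*=p^{3/2+o(1)}.$$
The infimum $M^*$ includes samplers that use a different law for each coordinate.

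*Proof:* Let $n_k=2^{8^k}$, $x_k=n_k^{3/4}$ and $\lambda_k=2\log n_k$. Let $\xi$ be the zero-mean variable with $\mathbb P\{\xi+4/3>x\}=x^{-4}$ for $x\ge1$. Let $\chi_k$ be Bernoulli with mean $\lambda_k/n_k$, with all variables independent. Set
$$X=\xi-\sum_{k\ge1}x_k(\chi_k-\lambda_k/n_k).$$
Since $\sum_kx_k\lambda_k/n_k<\infty$, the variable $X-\xi$ has mean zero and is bounded above. Dominated convergence gives $\mathbb P\{X>x\}\sim x^{-4}$.

Fix $k$, write $n,x,\lambda$ for $n_k,x_k,\lambda_k$, and put $b=(\lambda-\frac12)x$. Regard increment $i$ as an independent pair, consisting of its $k$th Bernoulli variable and the sum $Y_i$ of all its other terms. Let $N$ be the sum of these $n$ Bernoulli variables, and let $U=\sum_iY_i$. Then
$$\{S_n>b\}=\{U>(N-\tfrac12)x\}.$$

Write $U=\sum_i\xi_i+R$. The levels below $k$ contribute to $R$ a sum of $n$ independent centred terms bounded by $2n^{3/32}$. The levels above $k$ contribute $o(1)$ unless one of their Bernoulli variables equals one, which has probability $O(n^{-7}\log n)$. Hoeffding's inequality therefore gives $\mathbb P\{|R|>x/4\}=o(n^{-2})$.

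The classical large deviation asymptotic for regularly varying tails [14] states that $\mathbb P\{\sum_i\xi_i>y\}\sim ny^{-4}$ uniformly in $y\ge n^{2/3}$. With $j=\lceil2\lambda\rceil$, this and Chebyshev's inequality yield
$$\mathbb P\{U>-x/2\}\to1,\qquad\mathbb P\{U>x/2\}=O(e^{-\lambda}),\qquad\mathbb P\{U>jx\}=e^{-\lambda+o(\lambda)}.$$
With $\varphi(y)=y\log y-y+1$, the binomial formula gives
$$\mathbb P\{N=0\}\sim e^{-\lambda},\qquad\mathbb P\{N=j\}=e^{-\lambda\varphi(2)+o(\lambda)}.$$
In particular, $p=e^{-\lambda+O(1)}$. The measure
$$\nu=\tfrac34\,\mathbb P(\,\cdot\mid N=0,\ U>-x/2)+\tfrac14\,\mathbb P(\,\cdot\mid N=j,\ U>jx)$$
is supported on $\{S_n>b\}$. By convexity,
$$D(\nu\|\mathbb P)\le\tfrac34\lambda+\tfrac14(\varphi(2)+1)\lambda+o(\lambda).$$

Split each $D(\nu_i\|\mathbb P_i)$ by the chain rule. Under $\nu$ each Bernoulli variable has mean $j/(4n)$, so these variables contribute $\lambda\varphi(1/2)+o(\lambda)$ in total. Within each of the two components of $\nu$, the $Y_i$ are independent of the Bernoulli variables. Convexity and (4) therefore bound the total conditional contribution of the $Y_i$ by
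$$-\tfrac34\log\mathbb P\{U>-x/2\}-\tfrac14\log\mathbb P\{U>jx\}=\tfrac14\lambda+o(\lambda).$$
Since $\frac14\varphi(2)+\varphi(\frac12)=\frac14$, the right side of (19) is at most $\frac32\lambda+o(\lambda)$. This proves the lower bound on $M^*$, and Theorem 1 gives the upper bound. ∎

*Remark 2:* The square-root law fails for general increasing events. Take $k$ blocks of $m$ independent Bernoulli variables, each equal to zero with probability $\lambda/m$, and consider the event that some block contains no zero. Its probability is at most $ke^{-\lambda}$. Let $\nu$ condition a uniformly chosen block to contain no zero. As $m\to\infty$, the right side of (19) is at most $\lambda+k\lambda\varphi(1-1/k)\le\lambda(1+1/k)$. So no exponent larger than $1+1/k$ holds for all unions of $k$ half-spaces.

## V. Optimality of twisting for each sequence of problems

Theorems 1 and 2 settle the worst case. We now compare exponential twisting with the best product measure for the problem at hand.

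**Theorem 3:** Consider any sequence of problems with $p\to0$.

(a) If weakly efficient state-independent samplers exist, then there are weakly efficient tail-adjusted twists (10), with $\delta\to0$.

(b) In every case there are samplers $q_i=(1-\delta)f_i+\delta h_i$, with $\delta\to0$, $h_i$ of the form (9), and
$$f_i(x)=\Big(\sum_{1\le j\le\ell^2}\beta_{ij}\,e^{\theta_j(x\wedge u_i)}\Big)^{1/2},\qquad\beta_{ij},\theta_j\ge0,$$
such that $M(q,b)\le M^*p^{-o(1)}$.

For i.i.d. increments, the samplers in both parts can be taken i.i.d.

The proof uses two more lemmas from the appendix. The first says that the rare event splits into few pieces on which the marginals are, on average, close to capped twists. The second says that a small hazard twist turns such closeness into a comparison of second moments.

**Lemma 4:** Consider a sequence of problems and numbers $L\to\infty$ with $p\ge e^{-L/4}$. There are caps $u_i$, a partition of $\{S_n>b\}$ into $O(L^{5/4})$ sets $\Gamma_j$, and parameters $\theta_j\ge0$, such that
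$$\sum_j\alpha_j\sum_iH^2(\mu_{ij},f_{ij})=o(L).$$
Here $\alpha_j=\mathbb P(\Gamma_j)/p$, $\mu_{ij}$ is the density of $X_i$ given $\Gamma_j$, and $f_{ij}$ is the capped twist with parameters $\theta_j,u_i$. For i.i.d. increments the caps are equal.

**Lemma 5:** Consider a sequence of problems with $p\to0$. Let $q$ be a sampler with nondecreasing $q_i$ and $M(q,b)\le1$. Let $f$ be any sampler with $\sum_iH^2(q_i,f_i)=o(\ell)$. Then there are $\delta\to0$ and densities $h_i$ of the form (9), with a common $\eta$, such that
$$M((1-\delta)f+\delta h,b)\le M(q,b)\,p^{-o(1)}.$$
If the pairs $(F_i,q_i)$ are all equal, then so are the $h_i$.

*Proof of Theorem 3:* (a) Let $q$ be weakly efficient and normalized as in Remark 1, and let $Q$ be its product measure. Apply Lemma 4 with $L=4\ell$. By (3), (4) and Jensen's inequality,
$$\begin{aligned}\sum_j\alpha_j\sum_iH^2(\mu_{ij},q_i)&\le\sum_j\alpha_jD\big(\mathbb P(\cdot\mid\Gamma_j)\|Q\big)\\&=D\big(\mathbb P(\cdot\mid S_n>b)\|Q\big)+\sum_j\alpha_j\log(1/\alpha_j)\\&\le\log\big(M(q,b)/p^2\big)+O(\log\ell)=o(\ell).\end{aligned}$$
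By the triangle inequality, some $j$ has $\sum_iH^2(q_i,f_{ij})=o(\ell)$. Lemma 5 completes the proof.

(b) Fix $\gamma\in(0,1)$, put $c=2+12/\gamma$, and define
$$\Psi(q)=\mathbb E\Big[\big(\mathbb I_{\{S_n>b\}}+p^c\big)\prod_iq_i^{-1}\Big].$$
Take $q^0$ with $M(q^0,b)\le2M^*$, and let $q_i'=(1-\gamma)q_i^0+\gamma$. By (1) and (2), $M(q',b)\le2M^*p^{-\gamma}$. By (6) and (7), $\prod_i\mathbb E[1/q_i']\le p^{-12/\gamma}$. Hence $\inf\Psi\le3M^*p^{-\gamma}$. The choice $q_i\equiv1$ also gives $\inf\Psi\le2p$.

Choose $q$, normalized as in Remark 1, with $\Psi(q)\le e^{1/n}\inf\Psi$. For small $p$ we have $\Psi(q)\le1$. Let $\nu$ be the probability measure with density proportional to the integrand of $\Psi(q)$, and let $\nu_i$ be its marginal densities. By Remark 1, optimizing $q_i$ alone multiplies $\Psi$ by $(\mathbb E\sqrt{q_i\nu_i})^2$. This factor is at least $e^{-1/n}$, so (3) gives
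$$\sum_iH^2(q_i,\nu_i)\le1.$$

Let $\tilde{\mathbb P}$ be the product probability measure with densities proportional to $1/q_i$. Since $\prod_i\mathbb E[1/q_i]\le p^{-c}$ and $M(q,b)\ge p^2$, we have $\tilde{\mathbb P}\{S_n>b\}\ge p^{c+2}$. Also, $\nu$ is a mixture of $\tilde{\mathbb P}$ and $\tilde{\mathbb P}(\cdot\mid S_n>b)$.

Apply Lemma 4 to $\tilde{\mathbb P}$ with $L=4(c+2)\ell$, and use the convexity of $H^2$. This gives densities $g_i/q_i$ with $\sum_iH^2(\nu_i,g_i/q_i)=o(\ell)$. Each $g_i$ is a nonnegative combination of $O(L^{5/4})$ functions $e^{\theta_j(x\wedge u_i)}$, and this number is eventually at most $\ell^2$. Consequently $\sum_iH^2(q_i,g_i/q_i)=o(\ell)$.

Pointwise, $g_i^{1/4}$ lies between $\sqrt{q_i}$ and $\sqrt{g_i/q_i}$. Normalizing a vector at most doubles its distance to a unit vector. Thus $f_i=\sqrt{g_i}/\mathbb E\sqrt{g_i}$ satisfies $\sum_iH^2(q_i,f_i)=o(\ell)$. Lemma 5 gives a sampler of the required form with second moment at most $M^*p^{-\gamma-o(1)}$. Finally, let $\gamma\to0$ sufficiently slowly along the sequence.

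For i.i.d. increments, none of the densities $q_i$, $f_i$, $h_i$ constructed in either part depends on $i$. ∎

## VI. Conclusion

For tails of sums of independent random variables, the worst-case relative second moment of the best state-independent sampler is $p^{-1/2+o(1)}$. An explicit tail-adjusted exponential twist achieves this guarantee. Exponential twisting with adjusted tails is also weakly efficient whenever any product measure is. In this sense, the method of [1] reaches as far as state-independent sampling itself.

The results are on the logarithmic scale. We have not optimized the error factor in (16), which is large at moderate $z$, and we do not know whether it can be reduced to a power of $L$. Explicit rules for the parameters in Theorem 3 also remain to be found.

## Appendix

### Proof of Lemma 2

For $0\le s\le1$ put $f_{i,s}=r_i^s/\mathbb Er_i^s$, and let $\mathbb P_s$ be the corresponding product measure. Since $r_i^s\ge K^{s-1}r_i$, we have $f_{i,s}\le K$.

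Recall that $\varphi(y)=y\log y-y+1$. For $0<y\le K$,
$$y\log^2y\le CA\,\varphi(y),\qquad\varphi(y)\le CA\,\frac{(1-y)^2}{1+y}.$$
Indeed, in each inequality the ratio of the two functions is bounded near $0$ and $1$, and is $O(\log y)$ at infinity. As $I_B(s)=\sum_{i\in B}\mathbb E\varphi(f_{i,s})$, (14) gives $I_B(s)\le I_B(1)\le CAL$. For $0<s\le1$, it follows that
$$\operatorname{Var}_s(sW_B)\le\sum_{i\in B}\mathbb E[f_{i,s}\log^2f_{i,s}]\le CA^2L=:\sigma^2.$$
We take $C\ge1$, so that $\sigma\ge A$. Under $\mathbb P_s$ the mean of $W_B$ is $\psi_B'(s)$, and $\psi_B'(1)=I_B(1)$.

(a) The function $s\psi_B'(s)-st$ is continuous on $(0,1]$ and exceeds $2\sigma$ at $s=1$. It tends to zero as $s\downarrow0$, by bounded convergence applied to $r_i^s\log r_i^s$. Choose $s\in(0,1)$ at which it equals $2\sigma$.

By Chebyshev's inequality, $|sW_B-s\psi_B'(s)|<2\sigma$ with $\mathbb P_s$-probability at least $3/4$. On this event, $W_B>t$ and $sW_B-\psi_B(s)<I_B(s)+2\sigma$. Changing measure on the coordinates in $B$ gives $P_B(t)\ge\frac34e^{-I_B(s)-2\sigma}$. By Markov's inequality and Lemma 1,
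$$G_B(t)\le e^{-2st}\prod_{i\in B}\mathbb E\frac{2r_i^{2s}}{1+r_i}\le\frac{e^{2\psi_B(s)-2st}}{a_B}=\frac{e^{-2I_B(s)+4\sigma}}{a_B}.$$
Combining the two bounds proves (a).

(b) Let $\hat{\mathbb P}$ be the product measure with densities $2r_i/((1+r_i)a_i)$. Relative to $\mathbb P_1$, the density of coordinate $i$ is decreasing in $r_i$. So $W_B$ is stochastically smaller under $\hat{\mathbb P}$ than under $\mathbb P_1$, and
$$G_B(t)=a_B\hat{\mathbb E}[e^{-W_B};W_B>t]\le a_Be^{-t}\,\mathbb P_1\{W_B>t\}.$$

We control the overshoot by a first passage argument of Hoffmann-Jørgensen type [18]. Under $\mathbb P_1$, the centred summands of $W_B$ are at most $A$, because the summands have nonnegative means. Let $\tau$ be the first time that their partial sums exceed the level $t-I_B(1)+2\sigma\ge0$. The overshoot at $\tau$ is at most $A$. Given the past at $\tau$, the remaining centred sum lies in $(-2\sigma,2\sigma)$ with probability at least $3/4$. With $v=A+4\sigma$, we obtain
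$$\mathbb P_1\{t<W_B\le t+v\}\ge\tfrac34\mathbb P_1\{\tau<\infty\}\ge\tfrac34\mathbb P_1\{W_B>t+v\}.$$
Hence $\mathbb P_1\{W_B>t\}\le\frac73e^{t+v}P_B(t)$, which proves the first claim.

For the second claim, Jensen's inequality gives
$$\log a_i\ge-\mathbb E\big[r_i\log\tfrac{1+r_i}2\big]\ge-\mathbb E[r_i\log r_i].$$
So $e^{-I_B(1)}\le a_B$. Since $\mathbb Ee^{W_B}=1$, we get $P_B(t)\le e^{-t}\le e^{2\sigma}a_B$. ∎

### Proof of Lemma 3

Translate the variables and the threshold so that every $X_i$ has median zero, using the same translation for equal laws. Let $k=\lfloor9L\rfloor$. Let $N(x)$ be the sum of $T_1(x),\dots,T_n(x)$ with the $k$ largest terms omitted, so that $N=0$ if $n\le k$. Define
$$V_i(x)=\min\{1,\max\{z,T_i(x),N(x)\}\},\quad\omega_i=\mathbb E[V_i^{-1};V_i<1],\quad w_i=\frac{\omega_i}{\sum_l\omega_l}. \tag{20}$$
If all $\omega_i$ vanish, put $w_i=1/n$. The functions $N$ and $V_i$ are nonincreasing.

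*Bounding the weights.* For $0<v<1$, the set $\mathcal U=\{x:N(x)\le v\}$ is an upper half-line or the whole line. The numbers $F_i(\mathcal U)$, with the $k$ largest omitted, sum to at most $v$; if $\mathcal U$ is open, this follows by taking a limit. Therefore
$$\sum_i\mathbb P\{V_i\le v\}\le\sum_i\min\{F_i(\mathcal U),v\}\le(k+1)v.$$
Integrating, and using $V_i\ge z$, gives $\sum_i\omega_i\le(k+1)(1+L)\le20L^2$. If $V_i(x)<1$, monotonicity gives $\omega_i\ge T_i(x)/V_i(x)$. Hence in all cases
$$1/V_i(x)\le20L^2y_i(x),\qquad y_i(x):=\max\{1,w_i/T_i(x)\}. \tag{21}$$

*Releasing one fixed coordinate.* We claim that for $i\in J$,
$$V_i(x_i)\,(p_J\vee z)\le8(L+4)\,(p_{J\setminus\{i\}}\vee z). \tag{22}$$
This is clear if $p_J\le z$, so assume $p_J>z$. We have $zp_J\le z$ and $T_i(x_i)p_J\le p_{J\setminus\{i\}}$. It remains to bound $(N(x_i)\wedge1)p_J$.

Let $E$ and $E'$ be the events defining $p_J$ and $p_{J\setminus\{i\}}$. Call $l\notin J$ *good* if $\mathbb P(X_l\le0\mid E)\ge1/4$. For any other $l\notin J$, Pinsker's inequality shows that the conditional law of $X_l$ has relative entropy at least $1/8$ with respect to $F_l$. By (4), there are at most $8L$ such indices. Including $J$, at most $k$ indices are not good. We can therefore choose a set $\Lambda$ of good indices with
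$$N(x_i)\wedge1\le\sum_{l\in\Lambda}T_l(x_i)\le2.$$

For good $l$, the event
$$\Big\{\sum_{j\notin J\cup\{l\}}X_j+\sum_{j\in J}x_j>b\Big\}$$
contains $E\cap\{X_l\le0\}$, so it has probability at least $p_J/4$. Together with the independent events $\{X_l\ge x_i\}$ and $\{X_i\ge0\}$, it implies $E'$. Let $Y$ count the indices $l\in\Lambda$ with $X_l\ge x_i$. Summing over $\Lambda$ gives
$$\mathbb E[Y;E']\ge(N(x_i)\wedge1)\,p_J/8.$$
On the other hand, $\mathbb Ee^Y\le e^{2(e-1)}$ and $u_+\le e^{u-1}$. Hence
$$\mathbb E[Y;E']\le(L+3)\mathbb P(E')+\mathbb E(Y-L-3)_+\le(L+3)\mathbb P(E')+z.$$
This proves (22).

*Conclusion.* The case $J=\emptyset$ is trivial. Otherwise put $y=\prod_{i\in J}y_i(x_i)$. Iterating (22) and using (21) gives $p_J\le p_*L^{4|J|}y$ for large $L$. Also $p_J\le1\le p_*/z$. With $\eta=1/L$, we have
$$\min\{y,1/z\}\le e\,y^{1-\eta},\qquad y_i^{1-\eta}\le L\zeta_ih_i\le2Lh_i.$$
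Thus $p_J\le e\,p_*\prod_{i\in J}2L^5h_i(x_i)$, which implies the lemma. ∎

### Proof of Lemma 4

Use the construction of Section III with $z=e^{-L}$. In the saturated case, take $\theta$ finite but so large that $p(b)-p(b+\epsilon)\le p/L$, where $\epsilon=(nA+2\sigma)/\theta$.

For an outcome in $\{S_n>b\}$, put $J=\mathcal J$ and $B=J^c$, and define $t$ by (17). Call the outcome *regular* if $|J|\le\kappa$ and $t<I_B(1)-2\sigma$.

The other outcomes in $\{S_n>b\}$ have probability $o(p)$. First, $\mathbb P\{|\mathcal J|>\kappa\}\le z^3$. In the saturated case, $t\ge I_B(1)-2\sigma$ forces $S_n\le b+\epsilon$, as in the proof of Theorem 1. Otherwise, Lemma 2(b) gives $P_B(t)\le e^{2\sigma}\sqrt z\,K^{|J|}$ for such $t$. By (15), the total probability of these outcomes with $|J|\le\kappa$ is at most
$$e^{2\sigma}\sqrt z\sum_{j\le\kappa}(K\Pi)^j\le e^{2\sigma}\sqrt z\,(1+2L)^\kappa=o(p).$$

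For each integer between $0$ and $I_{\{1,\dots,n\}}(1)$, take the smallest $s'\in[0,1]$ at which $I_{\{1,\dots,n\}}(s')$ equals that integer. This gives a grid of $O(AL)=O(L^{5/4})$ points.

For a regular outcome, let $s$ be given by Lemma 2(a). Some grid point $s'\le s$ has $I_B(s')\ge I_B(s)-1$. Since $W_B>t=\psi_B'(s)-2\sigma/s$ and $\psi_B'$ is nondecreasing,
$$s'W_B-\psi_B(s')\ge I_B(s')-2\sigma.$$
Lemma 2(a) now gives $\prod_{i\in B}f_{i,s'}\ge\frac34e^{-4\sigma-1}/P_B(t)$. Together with $P_B(t)\le p_J$ and Lemma 3, this yields
$$\prod_{i\in B}f_{i,s'}\prod_{i\in J}h_i\ge\tfrac34e^{-4\sigma-1}L^{-6\kappa}/p. \tag{23}$$

Consider the probability densities $g_{i,s'}=(f_{i,s'}+\zeta_ih_i-1)/\zeta_i$. They satisfy $g_{i,s'}\ge f_{i,s'}/\zeta_i$, so
$$\sum_iH^2(g_{i,s'},f_{i,s'})\le\sum_i(\zeta_i-1)\le1.$$
On a capped coordinate $f_{i,s'}\ge1$, and hence $g_{i,s'}\ge h_i$. By (23), every regular outcome satisfies
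$$\prod_ig_{i,s'}\ge e^{-CL^{3/4}\log L}/p$$
for some grid point $s'$.

Partition $\{S_n>b\}$ according to the first grid point for which the last inequality holds. On the piece $\Gamma_j$ belonging to $s'$, put $\theta_j=s'\theta$, so that $f_{ij}=f_{i,s'}$. By (3) and (4),
$$\sum_iH^2(\mu_{ij},g_{i,s'})\le CL^{3/4}\log L+\log(1/\alpha_j).$$
The leftover piece $\Gamma_0$ has $\alpha_0=o(1)$. For it, put $\theta_0=0$; then $\sum_iH^2(\mu_{i0},1)\le L/4+\log(1/\alpha_0)$. Discard null pieces, multiply by $\alpha_j$ and sum. The lemma follows from the triangle inequality and $\sum_j\alpha_j\log(1/\alpha_j)=O(\log L)$. ∎

### Proof of Lemma 5

Fix $\delta\in(0,1/2]$. Below, $C_\delta$ denotes constants that depend only on $\delta$. Put
$$k=\delta^{-2},\qquad\eta=\delta^2/4,\qquad H_i=H(q_i,1),\qquad\pi_i=\eta H_i^2,$$
and define $h_i$ by (9). By (6), $\sum_iH_i^2\le3\ell$. Also $\zeta_i\le1+H_i^2\le3$ and $h_i\ge1/\zeta_i$. Hence $H^2(h_i,1)\le H_i^2$ and $M(h,b)\le e^{3\ell}$. Let
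$$\hat q_i=(1-\delta)q_i+\delta h_i,\qquad\tilde q_i=(1-\delta)f_i+\delta h_i,\qquad\rho_i=\hat q_i/\tilde q_i.$$
By (1) and (2),
$$M(\hat q,b)\le M(q,b)\,e^{5\delta\ell}. \tag{24}$$

Monotonicity of $q_i$ and Minkowski's inequality on $\{X_i\ge x\}$ give $\sqrt{q_i(x)T_i(x)}\le\sqrt{T_i(x)}+H_i$. With $v_i=\max\{1,\pi_i/T_i\}$, this implies $q_i\le4v_i/\eta$. Since $\tilde q_i\ge\delta v_i^{1-\eta}/3$, we obtain
$$\tilde q_i\ge\delta/3,\qquad\rho_i\le C_\delta v_i^{\eta}. \tag{25}$$

Put $d_i=|\sqrt{\hat q_i}-\sqrt{\tilde q_i}|$ and $e_i=|\sqrt{\tilde q_i}-1|$. By convexity and the triangle inequality, $\sum_i\mathbb Ed_i^2=o(\ell)$, and eventually $\sum_i\mathbb Ee_i^2\le4\ell$. Hölder's inequality gives
$$M(\tilde q,b)\le M(\hat q,b)^{k/(k+1)}\prod_i\big(\mathbb E[\rho_i^k/\tilde q_i]\big)^{1/(k+1)}. \tag{26}$$
Since $\hat q_i$ and $\tilde q_i$ both have mean one,
$$\mathbb E\frac{\rho_i^k}{\tilde q_i}-1=\Big(\mathbb E\frac1{\tilde q_i}-1\Big)+k\,\mathbb E\big[(\hat q_i-\tilde q_i)(\tilde q_i^{-2}-1)\big]+\mathbb E\frac{\rho_i^k-1-k(\rho_i-1)}{\tilde q_i}.$$
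We sum each of the three terms over $i$.

The first sum is at most $48\ell/\delta$, by (7) and (25).

For the second, we have $|\hat q_i-\tilde q_i|\le d_i^2+2d_i\sqrt{\tilde q_i}$. Also $|\tilde q_i^{-2}-1|\le C_\delta$ and $\sqrt{\tilde q_i}\,|\tilde q_i^{-2}-1|\le C_\delta e_i$. The integrand is thus at most $C_\delta(d_i^2+d_ie_i)$. By Cauchy–Schwarz, the sum is $o(\ell)$.

For the third, Taylor's theorem bounds the numerator by $4k^2(\sqrt{\rho_i}-1)^2(1\vee\rho_i)^{k-1}$. Here $|\sqrt{\rho_i}-1|$ is at most both $C_\delta d_i$ and $1\vee\rho_i$. By (25) and $k\eta=1/4$, the integrand is at most
$$C_\delta\big(d_i^2+d_iv_i^{1/4}\,\mathbb I_{\{v_i>1\}}\big).$$
Moreover,
$$\mathbb E[v_i^{1/2};v_i>1]\le\int_0^{\pi_i}(\pi_i/u)^{1/2}\,du=2\pi_i,$$
and $\sum_i\pi_i\le3\ell$. By Cauchy–Schwarz, this sum is also $o(\ell)$.

Insert these estimates in (26). Using $\log u\le u-1$, $M(\hat q,b)\ge p^2$ and (24), we get
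$$M(\tilde q,b)\le M(q,b)\,e^{(55\delta+o(1))\ell}.$$
Letting $\delta\to0$ sufficiently slowly along the sequence proves the lemma. ∎
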